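# Optimal Allocations beyond Binary Valuations: Tight Bounds on the Chebyshev Distance for Bounded Integer Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Jin, Luo and Cao showed that under binary additive or submodular valuations, an agent's income differs by at most 1 between any two allocations that are optimal under a strongly Pigou-Dalton (SPD) criterion. We determine how far this extends to additive valuations with item values in $\{0,1,\dots,P\}$. As in their work, only allocations of maximal utilitarian welfare are compared. For $P=2$ the bound becomes 2. For $P=3$ no constant bound exists. We construct instances with $n$ agents and values in $\{0,1,3\}$ in which an agent gets at most 5 in one maximum Nash welfare allocation and $\Omega(\log n/\log\log n)$ in another. The same instances force a difference of this order under leximin, leximax, the Gini index, entropy and envy sum. The order is tight: for fixed $P$, the optimums of any two SPD criteria differ by $O(\log n/\log\log n)$ for every agent. For fixed $P\ge3$, the worst-case distance to the optimum for divisible items has the same order. Finally, we give an SPD criterion whose optimums differ by at most $3P-2$.

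## 1 Introduction

A criterion such as Nash social welfare or LexiMin usually has many optimal allocations. The criterion is indifferent among them, but the agents need not be. If an agent's income varies widely over the optimums, then her fate is decided by the tie-breaking rule.

Under binary valuations this hardly happens. Benabbou et al. [2] proved that the standard criteria obeying the *strongly Pigou-Dalton* (SPD) principle have the same optimums among the allocations of maximal utilitarian social welfare (max-USW). Zhu et al. [15] proved that the income vectors of these optimums have Chebyshev distance at most 1, for binary additive and binary submodular valuations. They mention two natural extensions of the binary model: more than two item values, and items worth either a fixed amount or nothing to each agent. We ask what remains of the distance bound in these extensions, and consider the following scenarios.

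- **0/1/3-add.** Indivisible items and additive valuations with item values in $\{0,1,3\}$.
- **$P$-add.** Indivisible items and additive valuations with item values in $\{0,1,\dots,P\}$.

All allocations are max-USW, and $n$ is the number of agents. We prove the following.

**(a)** For 0/1/3-add valuations, two optimums of one and the same criterion can have distance $\Omega(\log n/\log\log n)$ (Theorem 1). A single instance works for Nash social welfare, LexiMin, LexiMax, the Gini index, envy sum, entropy and congestion. Each of its items is liked by at most two agents, who agree on its value. The distance is also unbounded for every strictly convex potential.

**(b)** For $P$-add valuations with $P$ fixed, the optimums of any two SPD criteria have distance $O(\log n/\log\log n)$ (Theorem 2), so (a) is tight. For fixed $P\ge 3$, the worst-case distance between the indivisible and the divisible optimum is also $\Theta(\log n/\log\log n)$ (Theorem 4).

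**(c)** Result (a) needs a value above 2 and some restriction on the criterion. For $P\le2$ the distance is at most $P$, and for every $P$ there is an SPD criterion with distance at most $3P-2$ (Theorem 3).

| Item values | Criterion | Worst-case Chebyshev distance |
|---|---|---|
| $\{0,1\}$ | any SPD | $1$ [15] |
| $\{0,1,2\}$ | any SPD | $2$ |
| $\{0,\dots,P\}$, fixed $P\ge3$ | each of the seven in (a) | $\Theta(\log n/\log\log n)$ |
| $\{0,\dots,P\}$, fixed $P$ | any SPD | $O(\log n/\log\log n)$ |
| $\{0,\dots,P\}$ | $f_P$ of Theorem 3 | at most $3P-2$ |

*Table 1. Distances between optimal profiles under additive valuations.*

*Related work.* Frank and Murota [7] showed that the decreasingly minimal elements of an M-convex set form a translate of the set of bases of a matroid, which also gives distance at most 1 in the binary case. Kawase et al. [10] allow a mixture of divisible and indivisible items, still with binary valuations. They prove that every optimum lies in a unit box containing the divisible optimum. These results rest on exchange properties that fail for indivisible items of different values. Beyond binary valuations, there are algorithms for bivalued submodular valuations [4] and hardness results for ternary ones [6]. We are not aware of published bounds on the distance between optimums in this setting.

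The order $\log n/\log\log n$ is familiar from the price of anarchy in load balancing; see Czumaj and Vöcking [5] and, for restricted assignment, Awerbuch et al. [1] and Gairing et al. [9]. We borrow two ideas from this line of work. One is a layered example whose loads rise towards the top. The other is to prove that the number of machines grows factorially as the load level decreases.

The results there are of a different kind, however. The bad assignments for restricted assignment are only locally optimal, and they exist already for unit jobs, where global optimums have distance at most 1. The upper bounds concern the ratio of two makespans, whereas we bound an additive difference for every agent.

## 2 Preliminaries

Write $[k]=\{1,\dots,k\}$ and $x^+=\max\{x,0\}$. Agent $i\in[n]$ has a value $v_i(o)\in\{0,\dots,P\}$ for each item $o$, and she values a bundle by the sum over its items. She *likes* $o$ if $v_i(o)>0$. The *weight* of $o$ is $w(o)=\max_i v_i(o)$, and the agents attaining this maximum are *eligible* for $o$. Items of weight 0 are discarded.

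An allocation is max-USW exactly when every item goes to an eligible agent. From now on, "allocation" means max-USW allocation. The *profile* of an allocation $\chi$ is $\mathbf p(\chi)=(h_1,\dots,h_n)$, where $h_i=v_i(\chi_i)$ is the *income* of $i$. All profiles have the same sum $W$. The Chebyshev distance is $D(\chi,\chi')=\max_i|h_i-h_i'|$.

**Definition 1 (SPD criterion).** A *criterion* is a symmetric real function $f$ of nonnegative integer vectors, to be minimized. It is *SPD* if $f$ strictly decreases whenever one unit is moved from a coordinate $i$ to a coordinate $j$ with $h_i\ge h_j+2$.

**Example 1 (The criteria of [15]).** For a strictly convex $\Phi$, let $\mathsf{Potential}_\Phi=\sum_i\Phi(h_i)$. The seven *named criteria* are:

- Nash social welfare, which maximizes the number of positive incomes and then their product;
- LexiMin, which maximizes the smallest income, then the second smallest, and so on;
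- LexiMax, which minimizes the largest income, then the second largest, and so on;
- congestion $\sum_i\binom{h_i}{2}$ and entropy $\sum_i \frac{h_i}{W}\log\frac{h_i}{W}$;
- envy sum $\sum_{i<j}|h_i-h_j|$ and the Gini index $\sum_i i\,h_i^\uparrow$, where $h^\uparrow$ is the profile in increasing order.

All of these are SPD.

For an integer vector $\mathbf p$ and an integer $r$, let $\Lambda_r(\mathbf p)=\sum_i(p_i-r)^+$. An integer vector $\mathbf q$ with the same sum *dominates* $\mathbf p$ if $\Lambda_r(\mathbf q)\le\Lambda_r(\mathbf p)$ for all $r$, strictly for some $r$. In that case a permutation of $\mathbf q$ can be reached from $\mathbf p$ by a nonempty sequence of the moves in Definition 1. This is Muirhead's lemma; see [12, Chapters 4 and 5]. Hence **the profile of an optimum of an SPD criterion is not dominated by any other profile**.

We use two consequences of the identity $\Lambda_r(\mathbf p)=\sum_i(p_i-r)+\sum_i(r-p_i)^+$. First, domination is preserved when a map $x\mapsto c\pm x$, with $c$ an integer, is applied to all coordinates. The second is the following.

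**Observation 1.** Let $\mathbf p$ and $\mathbf q$ have the same sum. If $q_i\ge r$ whenever $q_i<p_i$, then $\Lambda_r(\mathbf q)\le\Lambda_r(\mathbf p)$.

## 3 Indivisible items and agents with 0/1/3-add valuations

**Definition 2 (Regular potentials).** Let $\Phi''(x)=\Phi(x+1)-2\Phi(x)+\Phi(x-1)$. A strictly convex function $\Phi$ on the positive integers is *$K$-regular* if $\Phi''(x+1)\le K\Phi''(x)$ for all $x\ge2$, or $\Phi''(x)\le K\Phi''(x+1)$ for all $x\ge2$.

In particular, $\Phi$ is 1-regular if $\Phi''$ is monotone. The case $K=1$ suffices for the named criteria.

**Theorem 1.** For all integers $K\ge1$ and $H\ge3$, there is a 0/1/3-add instance with $H^{O(KH)}$ agents and items that has the following properties.

1. Each item is liked by at most two agents, and they value it equally.
2. Let $f$ be a named criterion, or $\mathsf{Potential}_\Phi$ with $\Phi$ $K$-regular. For every optimum $\chi$ of $f$ there is an optimum $\chi'$ of $f$ with $D(\chi,\chi')\ge H-2$.
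3. If $f$ is a named criterion other than LexiMax, then $\chi'$ can be chosen so that some agent has income at least $H+3$ in $\chi$ and at most 5 in $\chi'$.

The construction joins two *towers* by a *switch*. A tower turns a bounded change of income at its leaves into a change of about $H$ at its root. The switch forces every optimum to favor one of the two towers.

Items of weight 1 are *light* and items of weight 3 are *heavy*. An item is either *private*, meaning light and liked by one agent only, or *shared* by two agents who value it equally. The *level* of an agent is her income minus 4.

All incomes will lie in $[H+6]$. In Lemmas 1 and 3, $\Phi$ is a strictly convex function on this range, and we put

$$\varphi(s)=\Phi(s+4),\qquad \delta_s=\varphi(s)-\varphi(s-1),\qquad \omega_s=\delta_{s+1}-\delta_s>0 .$$

These two lemmas assume that

$$\omega_s\le K\omega_{s-1}\qquad(2\le s\le H-1).\tag{1}$$

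The *cost* of a set of agents is the sum of $\varphi$ over their levels. The construction itself does not depend on $\Phi$.

### 3.1 The tower

We describe the shared items of a tower as arcs between the two agents who like them.

Let $\tau=K(H-2)$. For $0\le t<\tau$, put

$$s=2+\lfloor t/K\rfloor,\qquad c=\lceil (s+1)/3\rceil,\qquad d=3c-s-1\in\{0,1,2\}.$$

A *cell of stage $t$* consists of $c$ *collectors*, one *valve* and $d$ *companions*.

- Each collector has $s+3$ incoming light arcs, called *inputs* of the cell, and one heavy arc to the valve.
- The valve has one light arc to each companion. It has one more outgoing light arc, the *output* of the cell.

The tower is a tree of cells. Its *root* is an agent with $H$ incoming light arcs, each of which is the output of a separate cell of stage $\tau-1$. Each input of a cell of stage $t\ge1$ is the output of a separate cell of stage $t-1$. The inputs of the cells of stage 0 are the *terminals*, and their tails lie outside the tower. Let $M$ be the number of terminals.

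The tower is *down* if every arc is allocated to its tail, and *up* if every arc is allocated to its head. Private items are added as follows.

| Agent | Private items | Level when down | Level when up |
|---|---|---|---|
| collector | $1$ | $0$ | $s$ |
| valve | $3-d$ | $0$ | $s$ |
| companion | $4$ | $0$ | $1$ |
| root | $4$ | $0$ | $H$ |

Let $C^\downarrow$ and $C^\uparrow$ be the costs of the tower in these two states.

**Lemma 1.** Assume (1). Consider any allocation in which the tower holds $z$ of its terminals, and let $C$ be the cost of the tower.

1. $C\ge C^\downarrow+\delta_1z$, with equality only if the root has level at most 1.
2. $C\ge C^\uparrow-\delta_2(M-z)$, with equality only if the root has level at least $H-1$.

*Proof.* 1. The levels in the tower sum to $z$. Moreover, $\varphi(\ell)\ge\varphi(0)+\delta_1\ell$, with equality only for $\ell\in\{0,1\}$. Summing over the tower proves the claim.

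2\. We certify the bound by prices. Define $\pi_0<\dots<\pi_\tau$ by setting $\pi_{K(s-2)}=\delta_s$ for $2\le s\le H$ and interpolating linearly. For a stage $t$ with parameter $s$, condition (1) gives

$$\delta_s\le\pi_t<\pi_{t+1}\le\delta_{s+1},\qquad \varepsilon:=\pi_{t+1}-\pi_t=\omega_s/K\le\omega_{s-1}.\tag{2}$$

In a cell of stage $t$, each input has price $\pi_t$, each heavy arc has price $3\pi_t$, the output has price $\pi_{t+1}$, and each arc to a companion has price $\delta_1$. These prices agree between consecutive stages. The terminals have price $\delta_2$, and the arcs at the root have price $\delta_H$.

The *reduced cost* of an agent is $\varphi$ of her level minus the total price of the arcs she holds. We claim that the up state minimizes the reduced cost of every agent in the tower.

For the root, the reduced cost at level $\ell$ is $\varphi(\ell)-\delta_H\ell$. It is minimized exactly at $\ell\in\{H-1,H\}$. For a companion, both possibilities have the same reduced cost. For a collector, the reduced cost is $\varphi(\ell)-\pi_t\ell$ plus a constant, and (2) shows that $\ell=s$ is a minimizer.

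For a valve, let $\psi(\ell)=\varphi(\ell)-\varphi(s)-\pi_t(\ell-s)$. This function is convex and nonnegative, and $\psi(s)=0$. Suppose the valve holds $y$ companion arcs, and let $e\in\{0,1\}$ indicate whether it holds the output. Its level satisfies $\ell\equiv s+e+y\pmod 3$. Its reduced cost exceeds that of the up state by

$$\psi(\ell)-e\varepsilon+y(\pi_t-\delta_1).$$

Since $s\ge2$, we have $\pi_t-\delta_1\ge\delta_s-\delta_{s-1}=\omega_{s-1}\ge\varepsilon$. So the excess is nonnegative if $e=0$ or $y\ge1$. Otherwise $\ell\equiv s+1\pmod3$, and hence $\ell\ge s+1$ or $\ell\le s-2$. By (2),

$$\psi(s+1)=\delta_{s+1}-\pi_t\ge\varepsilon,\qquad \psi(s-2)=2\pi_t-\delta_s-\delta_{s-1}\ge\omega_{s-1}\ge\varepsilon .$$

Convexity gives $\psi(\ell)\ge\varepsilon$, which proves the claim.

Now sum the reduced costs over the tower. Every arc other than a terminal is held inside the tower in every allocation, so its price cancels. We obtain $C-\delta_2z\ge C^\uparrow-\delta_2M$. Equality requires the root to minimize its reduced cost. ∎

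*Remark 1.* The valve is where the value 3 is needed. The residue class of $s+1$ modulo 3 avoids both $s-1$ and $s$, the two possible zeros of $\psi$. No residue class modulo 2 does so.

### 3.2 The switch

The switch consists of $M^2$ *blocks*, indexed by a row $i\in\mathbb Z_M$ and a column $j\in[M]$. Block $(i,j)$ has two agents $a_{i,j}$ and $b_{i,j}$. They share a heavy item and have two private items each. Agent $b_{i,j}$ shares a light item with each of $a_{i-1,j}$ and $a_{i+1,j}$, and also with $a_{i,j+1}$ if $j<M$.

Take a *left* and a *right* copy of the tower, with their terminals numbered in the same way. The outer endpoint of the $i$-th left terminal is $a_{i,1}$, and that of the $i$-th right terminal is $b_{i,M}$. Call the resulting instance $I$. Every switch agent likes exactly one heavy item and three shared light items.

Exchanging the two towers and exchanging each $a_{i,j}$ with $b_{i,M+1-j}$ is an automorphism of $I$. We call it the *reflection*.

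Let $\chi_0$ be the allocation in which the left tower is up, the right tower is down, each $a_{i,j}$ holds her heavy item, and each $b_{i,j}$ holds her three shared light items. All switch agents have level 1 in $\chi_0$.

In an arbitrary allocation $\chi$, the *status* of a shared item is *flipped* if its holder differs from its holder in $\chi_0$, and *unflipped* otherwise. Let $x$ and $y$ be the numbers of flipped left and right terminals. Let $\Delta$ be the sum of $|\ell-1|$ over the levels $\ell$ of the switch agents.

**Lemma 2.** $\Delta\ge\min\{x+y,\ 2M-x-y\}$.

*Proof.* A *conflict* is a pair of a switch agent and one of her three shared light items whose status differs from that of her heavy item. An agent of level $\ell$ has exactly $|\ell-1|$ conflicts, so $\Delta$ is the number of conflicts.

The claim is clear if $\Delta\ge M$. Otherwise some column $j$ has no conflict, and then all heavy items in this column have the same status. Take a terminal of the opposite status and walk along its row to the heavy item in column $j$. The status changes along the way, so the walk passes through an agent with a conflict. The walks of different terminals pass through disjoint sets of agents. The number of such terminals is $x+y$ or $2M-x-y$. ∎

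**Lemma 3.** Assume (1). In every optimum of $\mathsf{Potential}_\Phi$ on $I$, one root has income at least $H+3$ and the other has income at most 5.

*Proof.* Let $\chi$ be an optimum. The reflection preserves optimality and $\Delta$, and it replaces $(x,y)$ by $(M-y,M-x)$. By Lemma 2 we may therefore assume $\Delta\ge x+y$.

Write $\Delta=\Delta^++\Delta^-$, where the two terms collect the deviations above and below level 1. Compared with $\chi_0$, the switch has gained $x$ terminals and lost $y$. Thus $\Delta^+-\Delta^-=x-y$, and so

$$\Delta^+-x=\Delta^--y\ge0 .$$

By convexity, the cost of the switch exceeds its cost in $\chi_0$ by at least $\delta_2\Delta^+-\delta_1\Delta^-$. Apply part 2 of Lemma 1 to the left tower and part 1 to the right tower. This gives

$$
\begin{aligned}
\mathsf{Potential}_\Phi(\chi)-\mathsf{Potential}_\Phi(\chi_0)
&\ge-\delta_2x+\delta_1y+\delta_2\Delta^+-\delta_1\Delta^-\\
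&=(\delta_2-\delta_1)(\Delta^+-x)\ \ge\ 0 .
\end{aligned}
$$

Since $\chi$ is optimal, equality holds throughout, including in both uses of Lemma 1. Hence the left root has level at least $H-1$ and the right root has level at most 1. ∎

### 3.3 Proof of Theorem 1

A cell has at most $(H+2)^2/3\le H^2$ inputs and $O(H)$ agents, and there are fewer than $KH$ stages. So $M$, and with it the size of $I$, is $H^{O(KH)}$. Every agent has a private item, and the items she likes have total weight at most $H+6$. Thus all incomes lie in $[H+6]$, as promised.

Put $R=H+7$. The *mirror instance* $\bar I$ has the same agents and shared items as $I$. An agent who likes items of total weight $\lambda$ in $I$ has $R-\lambda\ge1$ private items in $\bar I$. Giving every shared item to its other endpoint is a bijection between the allocations of $I$ and those of $\bar I$. It turns each income $h$ into $R-h$.

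Consider the disjoint union of $I$ and $\bar I$. A potential is minimized on the two parts independently. Let $\Phi$ be $K$-regular.

- In the first case of Definition 2, $\Phi$ satisfies (1), and Lemma 3 applies to $I$.
- In the second case, $h\mapsto\Phi(R-h)$ satisfies (1). By Lemma 3 and the bijection, the incomes of the two roots of $\bar I$ differ by at least $H-2$ in every optimum.

Appendix A adds $H^{O(KH)}$ agents who like only their own private items, which does not affect the optimums of a potential. It shows that every optimum of a named criterion then minimizes a 1-regular potential. Except for LexiMax, this potential falls under the first case.

Given an optimum $\chi$, obtain $\chi'$ by applying the reflection to both $I$ and $\bar I$. This permutes the profile, so $\chi'$ is optimal as well. It exchanges the incomes of the two roots in each part, which gives properties 2 and 3. Property 1 holds by construction. ∎

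**Corollary 1.** For 0/1/3-add valuations and $n$ agents, the worst-case distance between two optimums is $\Omega(\log n/\log\log n)$ for every named criterion, and for every $K$-regular potential with $K$ fixed. It is unbounded for $\mathsf{Potential}_\Phi$ with any strictly convex $\Phi$.

*Proof.* Take the largest $H$ whose instance has at most $n$ agents, and add agents with one private item each until there are $n$. They have the smallest possible income, so they change the envy sum and every potential by a constant. For the last statement, given $\Phi$ and $H$, choose $K$ large enough for the finitely many inequalities (1). Then apply Lemma 3 and the reflection. ∎

*Remark 2.* In these instances every Pareto optimal allocation is max-USW, by property 1. For Nash social welfare and LexiMin, the lower bound therefore holds without the max-USW convention too.

## 4 Indivisible items and agents with $P$-add valuations

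**Theorem 2.** Fix $P$. In a $P$-add instance with $n$ agents, let $\chi$ and $\chi'$ be optimums of two SPD criteria, possibly different. Then $D(\chi,\chi')=O(\log n/\log\log n)$, where the constant depends only on $P$.

With binary valuations, passing items along a path changes only the incomes at its two ends. With different weights it also disturbs the agents in between. We will show that if an income is far too high, then many items can be moved at once while disturbing few agents. First we reduce to a one-sided problem.

**Definition 3 (Drains).** Consider a loopless directed multigraph with arc set $E$, arc weights in $[P]$, and an integer *height* $g(i)$ at each vertex. For $F\subseteq E$, let

$$g^F(i)=g(i)+\mathrm{in}_F(i)-\mathrm{out}_F(i),$$

where $\mathrm{in}_F(i)$ and $\mathrm{out}_F(i)$ are the total weights of the arcs of $F$ entering and leaving $i$. The graph is a *drain* if $g^E(i)\le0$ for all $i$. A drain is *stable* if no $g^F$ dominates $g$.

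Let $\chi$ have profile $h$. A drain on a set $U$ of agents is a *drain of $\chi$* if there is a map $\theta(x)=c\pm x$ such that $h=\theta(g)$ on $U$ and, for every $F$, some allocation has profile $\theta(g^F)$ on $U$ and $h$ outside $U$.

By Section 2, every drain of an optimum of an SPD criterion is stable.

**Lemma 4.** Let $\Gamma\ge0$ be an integer. If all heights in all drains of $\chi$ and of $\chi'$ are at most $\Gamma$, then $D(\chi,\chi')\le2\Gamma+P$.

*Proof.* Let $h,h'$ be the two profiles. Fix an agent $u$ and put $k=h_u-\Gamma-P$. For each item held by $i$ in $\chi$ and by $j\ne i$ in $\chi'$, draw an arc from $i$ to $j$ with the weight of the item.

Start from $\chi$. While some unapplied arc enters an agent whose current income is below $k$, apply it, that is, move the item. At the end, let $A$ be the set of applied arcs, $B$ the set of remaining arcs, and $q$ the profile. Put

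$$U=\{i:q_i\le k+P-1\},\qquad U'=\{i:q_i\ge k\}.$$

The head of an arc of $A$ lies in $U$, because her income is at most $k+P-1$ after her last receipt. The head of an arc of $B$ lies in $U'$, because the process has stopped.

Let $E$ consist of the arcs of $A$ with tail in $U$, and put $g(i)=h_i-(k+P-1)$ on $U$. Then $g^E(i)\le q_i-(k+P-1)\le0$. Any subset of $E$ can be applied to $\chi$, so this is a drain of $\chi$.

Let $E'$ consist of the arcs of $B$ with tail in $U'$, and put $\tilde g(i)=k-h_i'$ on $U'$. Then

$$\tilde g^{E'}(i)\le k-h_i'+\mathrm{in}_B(i)-\mathrm{out}_B(i)=k-q_i\le0 .$$

Undoing a subset $F\subseteq E'$ in $\chi'$ gives the incomes $k-\tilde g^F$ on $U'$. So this is a drain of $\chi'$.

If $u$ were in $U$, its height would be $\Gamma+1$. Hence $u\in U'$ and $k-h_u'\le\Gamma$, which says $h_u-h_u'\le2\Gamma+P$. Exchanging $\chi$ and $\chi'$ completes the proof. ∎

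### 4.1 Factorial growth in a stable drain and the proof of Theorem 2

Let $T=\mathrm{lcm}(1,\dots,P)$ and $L=(P+1)T$. For a drain, let $N(s)$ be the number of vertices of height at least $s$.

**Lemma 5.** In a stable drain, every integer $s\ge4L$ satisfies

$$N(s+4L)\le\frac{8L^5}{s}\,N(s).$$

*Proof.* We build a set $F$ of *used* arcs by sending packets of weight $T$ out of the high vertices. We then show that few packets get stuck, so that $g^F$ would dominate $g$ if the inequality failed.

*Step 1: bundling.* As long as there are $T/p$ arcs with the same tail, the same head and the same weight $p<T$, merge them into one arc of weight $T$. Afterwards there are at most $P+1$ different weights, all dividing $T$. For $p<T$, fewer than $T/p$ arcs of weight $p$ join any ordered pair of vertices. The drain condition and stability are preserved.

*Step 2: ports.* Initially $F=\emptyset$. A vertex $i$ is *opened* at the first moment when $g^F(i)\ge s$, possibly at the start. Since $g^E(i)\le0$, its unused outgoing weight then exceeds its unused incoming weight by at least $s$.

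Put $\sigma=s/(P+1)-T$. When $i$ is opened, let $O_p$ be the total weight of its unused outgoing arcs of weight $p$. For each $p$ with $O_p\ge\sigma$, create a *port* that *owns* these arcs. There is at least one port, because $\sum_pO_p\ge s>(P+1)\sigma$.

Next, *assign* each unused incoming arc of $i$ to a port of $i$, so that the port for weight $p$ receives total weight at most $O_p-\sigma$. This can be done greedily. Indeed, suppose that some arc fits nowhere. Then each port has received more than $O_p-\sigma-T$, and this quantity is negative for the weights without a port. So the assigned weight exceeds

$$\sum_pO_p-(P+1)(\sigma+T)=\sum_pO_p-s .$$

But the whole unused incoming weight is at most this number, a contradiction.

*Step 3: moving packets.* Each port has a *credit*. It is initially $T$ for the ports of vertices with $g(i)\ge s+3L$, and 0 for all other ports. An arc can be used only if a port owns it and pays its weight out of its credit. Perform the following moves in any order until neither is possible.

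- **(M1)** Use an unused arc that is owned by a port with positive credit and enters an unopened vertex.
- **(M2)** Choose a port with credit 0 and a set of unused arcs assigned to it, of total weight exactly $T$, for which the owners can pay. Use these arcs and set the credit of the chosen port to $T$.

Each move uses a new arc, so the process stops. The credit of a port always lies in $[0,T]$ and is a multiple of the weight of the arcs it owns. Thus a port with positive credit can pay for any one of its arcs. Once a vertex is open, its current height minus the total credit of its ports stays constant.

Let $S$ be the set of ports with positive credit at the end, and call a vertex *stuck* if it has a port in $S$. The final heights satisfy the following.

- **(i)** If $g(i)\ge s+3L$, then $g(i)-L\le g^F(i)\le g(i)$, and $g^F(i)<g(i)$ unless $i$ is stuck.
- **(ii)** If $s\le g(i)<s+3L$, then $g(i)\le g^F(i)\le g(i)+L$, and $g^F(i)=g(i)$ unless $i$ is stuck.
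- **(iii)** If $g(i)<s$, then $g(i)\le g^F(i)<s+T+L\le s+2L$.

The total loss in (i) is at most $L\,N(s)$. Every vertex opened after the start has gained at least 1. So at most $(L+1)N(s)$ vertices are open, and there are at most $(P+1)(L+1)N(s)$ ports.

*Step 4: few packets are stuck.* For a port, consider

$$(\text{unused weight it owns})-(\text{unused weight assigned to it})-(\text{its credit}).$$

No move changes this quantity. When the port is created, the quantity is at least $\sigma-T\ge s/(2(P+1))$, where we use $s\ge4L$.

Sum this over $S$. Since (M1) is impossible, every unused arc owned by a port of $S$ enters an open vertex and is therefore assigned to a port. It follows that the unused arcs owned by ports of $S$ and assigned to ports outside $S$ have total weight at least $|S|\,s/(2(P+1))$.

Now fix a port outside $S$ and a weight $p$, and consider those of these arcs that have weight $p$ and are assigned to this port. They have fewer than $T/p$ different owners, since otherwise (M2) could take one arc from each of $T/p$ owners. For $p=T$ there are thus no such arcs. For $p<T$, each owner contributes weight less than $T$ by Step 1, so the total is at most $T^2$. Each port outside $S$ therefore accounts for weight at most $PT^2$. We conclude that

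$$|S|\le\frac{2(P+1)}{s}\cdot PT^2\cdot(P+1)(L+1)N(s)\le\frac{4L^4}{s}N(s).\tag{3}$$

*Step 5: comparing $g^F$ with $g$.* If $r\le s+2L$, then every vertex that lost height ends at height at least $r$. So $\Lambda_r(g^F)\le\Lambda_r(g)$ by Observation 1. If $r\ge s+4L$, then every vertex that gained height ends below $r$, and the same inequality holds.

Let $s+2L<r<s+4L$. Only stuck vertices of type (ii) can increase their contribution to $\Lambda_r$, each by at most $L$. Every vertex with $g(i)\ge s+4L$ that is not stuck decreases its contribution by at least 1. Hence

$$\Lambda_r(g^F)-\Lambda_r(g)\le L|S|-\bigl(N(s+4L)-|S|\bigr).$$

If the right side were negative, $g^F$ would dominate $g$. By stability, $N(s+4L)\le(L+1)|S|\le2L|S|$. The lemma now follows from (3). ∎

*Proof of Theorem 2.* Suppose a stable drain with at most $n$ vertices has a vertex of height at least $4L(t+1)$. Applying Lemma 5 with $s=4L,8L,\dots,4Lt$ gives

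$$n\ge N(4L)\ge\prod_{j=1}^{t}\frac{4Lj}{8L^5}=\frac{t!}{(2L^4)^t}.$$

For fixed $P$ this implies $t\le(1+o(1))\ln n/\ln\ln n$. So all heights in such drains are at most an integer

$$\Gamma_P(n)=(4L+o(1))\frac{\ln n}{\ln\ln n}.\tag{4}$$

All drains of $\chi$ and $\chi'$ are stable, and Lemma 4 gives $D(\chi,\chi')\le2\Gamma_P(n)+P$. ∎

### 4.2 Two cases of bounded distance

Define

$$f_P(h)=\sum_{j\ge1}\Lambda_{jP}(h)+\frac{\sum_ih_i^2}{1+(\sum_ih_i)^2}.$$

A move as in Definition 1 does not increase the first term and strictly decreases the second. So $f_P$ is SPD.

**Theorem 3.** Consider a $P$-add instance.

1. If $P\le2$, then the optimums of any two SPD criteria have distance at most $P$. This bound is attained.
2. For every $P$, any two optimums of $f_P$ have distance at most $3P-2$.

*Proof.* Take a drain and an integer $\rho\ge0$ smaller than its maximum height. While some vertex has current height above $\rho$, use one of its unused outgoing arcs. Such an arc exists because $g^E\le0$. Let $F$ be the final set of used arcs.

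All final heights are at most $\rho$, and every vertex that lost height ends at height at least $\rho-P+1$. With Observation 1, this gives

$$\Lambda_r(g^F)\le\Lambda_r(g)\ \text{ for } r\ge\rho \text{ and for } r\le\rho-P+1,\quad\text{strictly for } r=\rho.\tag{5}$$

1\. If $P\le2$, then (5) covers all integers $r$. Taking $\rho=0$ shows that a stable drain has no positive height, so Lemma 4 applies with $\Gamma=0$. One item of value $P$ shared by two agents attains the bound.

2\. The first term of $f_P$ is an integer and the second lies in $[0,1)$. So an optimum $\chi$ minimizes the first term. Given a drain of $\chi$ with map $\theta$, choose $\rho\in\{0,\dots,P-1\}$ such that $P$ divides $\theta(\rho)$.

Suppose some height exceeds $\rho$. When $g$ is replaced by $g^F$, the value $\Lambda_{\theta(r)}$ of the profile changes by exactly $\Lambda_r(g^F)-\Lambda_r(g)$. Since (5) covers all $r\equiv\rho\pmod P$, no $\Lambda_{jP}$ increases and one strictly decreases. That one has $j\ge1$, because $\Lambda_{jP}$ is the same for all profiles when $j\le0$. This contradicts optimality. So Lemma 4 applies with $\Gamma=P-1$. ∎

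## 5 Divisible items and agents with $P$-add valuations

Now let each item be divisible among its eligible agents. Let $x^*$ be the unique profile that minimizes $\sum_ix_i^2$. By Fujishige's theorem [8], it is also the LexiMin profile for divisible items. Its optimality implies:

$$\text{if $j$ holds part of an item for which $i$ is eligible, then } x_j^*\le x_i^*.\tag{6}$$

We use two known rounding results. A fractional allocation can be rounded so that each item goes to an agent who held part of it and no income rises by more than $P$ [11, 13]. It can also be rounded in this way so that no income falls by more than $P$ [3].

**Theorem 4.** Fix $P$. In a $P$-add instance, the profile $h$ of any optimum of an SPD criterion for indivisible items satisfies

$$\max_i|h_i-x_i^*|=O(\log n/\log\log n).$$

For $P\ge3$, this order is attained for every named criterion.

*Proof.* Let $\chi$ be the optimum and fix an agent $u$. Let $\chi^+$ and $\chi^-$ be the first and the second rounding of a fractional allocation with profile $x^*$.

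Put $U=\{i:x_i^*\le x_u^*\}$. By (6), an item held in $U$ under $\chi$ is also held in $U$ under $\chi^+$. For each such item whose two holders differ, draw an arc from its holder in $\chi$ to its holder in $\chi^+$. After all these items are moved, each $i\in U$ holds a subset of $\chi_i^+$. So the heights $h_i-\lfloor x_u^*\rfloor-P$ define a drain of $\chi$. By (4), $h_u\le x_u^*+P+\Gamma_P(n)$.

Put $U'=\{i:x_i^*\ge x_u^*\}$. By (6), an item held in $U'$ under $\chi^-$ is also held in $U'$ under $\chi$. For each such item whose two holders differ, draw an arc from its holder in $\chi^-$ to its holder in $\chi$. After all these items are moved against their arcs, each $i\in U'$ holds a superset of $\chi_i^-$. So the heights $\lceil x_u^*\rceil-P-h_i$ define a drain of $\chi$. Hence $h_u\ge x_u^*-P-\Gamma_P(n)$.

For the lower bound, take the instance of Theorem 1 with $K=1$. Since $x^*$ is unique, it is invariant under the reflections, so it is equal on the two roots of each part. In every indivisible optimum, the incomes of one pair of roots differ by at least $H-2$. One of these two roots is at distance at least $(H-2)/2$ from its income in $x^*$. ∎

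## Summary

For additive valuations and max-USW allocations, the constant distance bound of [15] survives for item values up to 2 and fails for the values $\{0,1,3\}$. For every fixed $P\ge3$, the worst-case distance is $\Theta(\log n/\log\log n)$ under each named criterion, and no SPD criterion does worse. A bounded distance can be restored by the criterion $f_P$, which first evaluates inequality at the multiples of $P$ only.

Our bounds are tight in $n$ for fixed $P$. The constant in the upper bound is of order $P\cdot\mathrm{lcm}(1,\dots,P)$, which is exponential in $P$ [14]. We have not determined the right dependence on $P$.

## A The named criteria reduce to 1-regular potentials

Let $n_0$ be the number of agents in the union of $I$ and $\bar I$. Their incomes always lie in $[R]$, where $R=H+7$. Put $Q=n_0^2R$. For each $r\in[R]$, add $Q$ agents who have $r$ private items each and like nothing else. Let $n$ be the total number of agents. The size of the instance remains $H^{O(KH)}$.

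**Lemma 6.** In this instance, every optimum of a named criterion minimizes $\mathsf{Potential}_\Phi$ for some strictly convex $\Phi$. The function $\Phi''$ is nondecreasing for LexiMax and nonincreasing for the other six criteria.

*Proof.* All incomes are positive and their sum is constant. So we can take $\Phi(x)=-\log x$ for Nash social welfare, $\Phi(x)=x\log x$ for entropy, and $\Phi(x)=x^2$ for congestion.

For LexiMin take $\Phi(x)=(n+1)^{-x}$, and for LexiMax take $\Phi(x)=(n+1)^x$. With these functions, the first difference between two suitably sorted profiles outweighs all later ones. In all five cases the second derivative, and hence the second difference, is monotone in the stated direction.

For the envy sum, note that every $h\in[R]$ satisfies

$$\sum_{r=1}^R|h-r|=h^2-(R+1)h+\frac{R(R+1)}2 .$$

The incomes of the first $n_0$ agents have a constant sum. So the envy sum equals a constant plus

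$$Q\sum_{i\le n_0}h_i^2+\sum_{i<j\le n_0}|h_i-h_j| .$$

The last sum lies in $[0,Q)$. Therefore every optimum of the envy sum minimizes the integer $\sum_ih_i^2$.

Finally, the envy sum equals twice the Gini index minus $(n+1)W$, as observed in [15]. These two criteria thus have the same optimums. ∎
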